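# Self-Tuned Accepts and Rejects Match the Oracle Budget for Identification of Top Arms in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identification of the top $M$ of $K$ Bernoulli arms with a fixed budget. Nonlinear allocation rules for this task must be tuned to the problem environment, and we ask how much knowledge of the environment is worth. Our benchmark is an oracle that knows all the means up to relabeling and may use any algorithm. We prove that, to first order, this knowledge is not needed. In every environment, one algorithm matches both the oracle's budget and its number of missed arms up to a factor $1+\epsilon$, provided that this number is at least polylogarithmic. We also give an explicit formula $\Psi$ for the budget of exact identification. When enough arms compete on both sides of the boundary, the oracle fails with $(1-\epsilon)\Psi$ pulls, and our algorithm succeeds with $(1+\epsilon)\Psi$ pulls. In contrast, every fixed nonlinearity can lose a factor of order $\log K$.

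## I. Introduction

In a stochastic multi-armed bandit, a player pulls arms and observes noisy rewards with unknown means. In $M$-best-arm identification, the player has $T$ pulls and must then name the $M$ arms with the largest means. Successive Accepts and Rejects (SAR) [1] does so by deactivating one arm per round according to a preset schedule.

Shahrampour and Tarokh [2], building on [3], let the schedule depend on a power $p$ of the number of active arms. Their algorithm, NSAR, improves the guarantee of SAR when $p$ suits the number of competitive arms. They left open whether the allocation can tune itself to the environment.

We answer this question against the strongest form of tuning. The competitor is told the list of means, and it is restricted neither to power laws nor to elimination. Our algorithm, Self-Tuned Accepts and Rejects (STAR), learns its allocation from small random panels of arms. A panel shows the shape of the environment cheaply, but it cannot locate rank $M$ precisely. STAR therefore alternates between panels and provisional decisions, each of which sharpens the other, and it reuses the rewards on which the decisions are based.

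### A. Related Work

For fixed $K$ and $T\to\infty$, adaptation has a price. A factor $\log K$ is lost in the error exponent [4], and no algorithm matches the best static allocation on all instances [5], [6]. Minimax rates and reductions from fixed confidence are developed in [7], [8]. We consider many arms and a moderate error probability, where the answer is different.

The closest results are those of Simchowitz, Jamieson and Recht [9] and Chen, Li and Qiao [10]. For Gaussian arms, both prove instance-wise lower bounds of the same order as our $\Psi$, with unspecified constants. The fixed-confidence algorithm of [10] matches them up to doubly logarithmic factors. For $M=1$, the remaining term was identified up to constants in [11]. Exact constants are known when the error probability vanishes on a fixed instance [12], and for coordinate-wise sparse recovery with two distributions [13]. To our knowledge, neither a sharp threshold for general means nor a factor-$(1+\epsilon)$ comparison with the oracle was known.

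We borrow several ideas. Our lower bound lets one arm imitate another for a while, as in [9], [10]. Selection from a random sample goes back to Floyd and Rivest [14]. Our last stage is LUCB [15] with asymmetric intervals, in the spirit of [9]. Learning one rule for many similar units is Robbins' compound decision principle [16]. Such rules were compared with permutation oracles, for nonadaptive data, in [17].

## II. Preliminaries

**Notation:** We write $[K]=\{1,\dots,K\}$, $\bar M=\min\{M,K-M\}$ and $\log_+=\max\{\log,0\}$. The Bernoulli Kullback–Leibler divergence is $d(x,y)$. We fix $\kappa\in(0,1/4]$. The letter $C$ denotes constants that depend only on $\kappa$ and may change between appearances.

### A. Problem Statement

An *environment* is a list of Bernoulli means
$$1-\kappa\ge\mu_1\ge\dots\ge\mu_M>\mu_{M+1}\ge\dots\ge\mu_K\ge\kappa .$$
The arms in $[M]$ are *top* arms, and the others are *bottom* arms. They are presented in a uniformly random order. An algorithm pulls arm $i$ a total of $\mathbf N_i$ times, with $\sum_i\mathbf N_i\le T$, and outputs a set $\mathbf J$ of size $M$. Let
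$$\operatorname{miss}(\mathbf J)=|[M]\setminus\mathbf J|=|\mathbf J\setminus[M]|.$$
An *oracle* is any algorithm that knows the environment but not the order.

**Problem 1.** *Find the budget that an oracle needs in order to miss fewer than $v$ arms, and decide whether this budget suffices without knowledge of the environment.*

The case $v=1$ is exact identification.

### B. Previous Performance Guarantees and Our Result

We count ranks outward from the boundary. The top arm of rank $j$ has mean $\alpha_j=\mu_{M+1-j}$, and the bottom arm of rank $j$ has mean $\beta_j=\mu_{M+j}$. Let $r(i)$ be the rank of arm $i$, and let $o_{i,j}$ be the mean of the rank-$j$ arm on the side opposite to $i$. For real $v\ge1$, define
$$\psi_i(v)=\mathbb 1\{r(i)\ge v\}\max_j\frac{\log_+(j/v)}{d(\mu_i,o_{i,j})},\qquad \Psi(v)=\sum_{i=1}^K\psi_i(v),\qquad\Psi=\Psi(1).$$
For $0<z\le\bar M$, put
$$\mathcal H(z)=\sum_{i:\,r(i)\ge z}\big(\mu_i-o_{i,\lceil z\rceil}\big)^{-2}.$$
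Both $\Psi(\cdot)$ and $\mathcal H(\cdot)$ are nonincreasing. For $z\le1$, $\mathcal H(z)$ is the usual sum $H_1$ of inverse squared gaps.

Given $T$ and $\delta\in(0,1/2)$, we use
$$\Lambda=\lceil10\log(4KT/\delta)\rceil\ge28,\qquad\lambda=\log(\Lambda/\delta).$$
Note that $\lambda$ is doubly logarithmic in $K$ and $T$.

Table I compares the guarantees. There, $C_p=2^{-p}+\sum_{r=2}^Kr^{-p}$ and $H(p)=\max_{i\ge2}i^p\Delta_{(i)}^{-2}$, where $\Delta_{(i)}$ is the $i$-th smallest of the gaps $|\mu_{i'}-o_{i',1}|$, $i'\in[K]$.

**Table I.** Budget for exact identification with error probability $\delta$.

| Algorithm | Budget |
|---|---|
| NSAR [2] (SAR is $p=1$) | $K+8C_pH(p)\log(2K^2/\delta)$ suffices |
| STAR | $(1+\epsilon)\Psi+O_\epsilon(\lambda H_1)$ suffices |
| Any oracle | $(1-\epsilon)\Psi-O_\epsilon(H_1)$ is necessary |

Since $H_1\le C_pH(p)$ and $\Psi\le\frac12H_1\log K$, the first entry is at least $32\Psi$ for every $p$.

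## III. Self-Tuned Accepts and Rejects

Set $\eta=\Lambda^{-2}$, $w=640\Lambda$ and $u_0=\Lambda^9/\delta$. The *check times* are $n_1=1$ and $n_{s+1}=\lceil(1+1/\Lambda)n_s\rceil$. Each arm has a *record* of rewards, which is kept from round to round. The following subroutine and the final stage use fresh pulls that do not enter the records.

> **Survey$(R,m_1,m_2)$**, for $1\le m_1\le m_2\le|R|$
>
> Each arm of $R$ starts active, with interval $[L_i,U_i]=[0,1]$. Let $\rho_t=2^{-t}$. In phase $t=1,2,\dots$, while some arm is active:
>
> 1. Pull each active arm $4\Lambda/\rho_t^2$ times. Give it the interval of width $\rho_t$ centered at the average of these pulls, intersected with $[0,1]$.
> 2. Over all of $R$, let $a$ be the $m_1$-th largest $L_i$ and $b$ the $m_2$-th largest $U_i$. Deactivate the arms with $\max\{L_i-b,\,a-U_i\}\ge\rho_t/\eta$.

> **STAR**
>
> **Input:** budget $T$, confidence $\delta$.
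>
> **Initialize:** $S$ is any set of $M$ arms, and $u=\bar M$.
>
> While $u\ge u_0$, play *round $u$*:
>
> 1. Put each arm in a panel $R$ independently with probability $q=20w/u$. Let $m=|R\cap S|$.
> 2. Run Survey$(R,m-2w,m+2w+1)$. For each $l\ge1$ for which the position exists, let $a_l$ be the $(m-2w+1-l)$-th largest $L_i$, and let $b_l$ be the $(m+2w+l)$-th largest $U_i$.
> 3. For each of the $K$ arms, go through the check times $n$ in increasing order, extending its record when needed. Let $x$ be the average of its first $n$ recorded rewards. *Reject* the arm if $x<a_1$ and $n\,d(x,a_l)\ge\log(l\Lambda^3)$ for all $l$. Otherwise, *accept* it if $x>b_1$ and $n\,d(x,b_l)\ge\log(l\Lambda^3)$ for all $l$. Otherwise, continue.
> 4. Replace $S$ by the accepted set, padded or trimmed to size $M$. Halve $u$.
>
> **Final stage.** Reset all intervals to $[0,1]$. Group the new pulls of each arm into blocks of lengths $1,2,4,\dots$. Suppose arm $i$ completes a block of length $n$ with average $x$, and it was the $k$-th arm to begin a block of that length. Put $e=\sqrt{\log(u_0)/n}$ and $e'=\sqrt{\log(ku_0)/n}$. Its interval becomes $[x-e,x+e']$ if $i\in S$, and $[x-e',x+e]$ otherwise.
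>
> At each step, let $S'$ be the $M$ arms with the largest $L_i$. Let $i'$ minimize $L_i$ in $S'$, and let $i''$ maximize $U_i$ outside $S'$. If $L_{i'}>U_{i''}$, output $S'$. Otherwise, pull $i'$ and $i''$.
>
> If the budget ends or a Survey call is undefined, output the current $S$.

The algorithm knows neither $v$ nor $\epsilon$ in the following result. All proofs are in the Appendix.

**Theorem 2.** *Let $v\in[\bar M]$ and $\epsilon,\delta\in(0,1/2)$.*

*(a) If some oracle with budget $T$ has $\mathbb P(\operatorname{miss}(\mathbf J)<v)\ge\delta$, then*
$$T\ge(1-\epsilon)\Psi(v)-C\epsilon^{-2}\log\tfrac1{\epsilon\delta}\;\mathcal H(v).$$

*(b) STAR has $\mathbb P(\operatorname{miss}(\mathbf J)<v)\ge1-\delta$ whenever*
$$T\ge(1+\epsilon)\Psi(v)+C\epsilon^{-2}\lambda\,\mathcal H(v/u_0).$$

Part (b) extends to any rewards in $[0,1]$ with the same means: replace each reward by a Bernoulli draw with that parameter.

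**Corollary 3.** *Consider environments with $K\to\infty$ and $\Psi/(H_1\log\log H_1)\to\infty$, and fix $\epsilon\in(0,1/2)$. With budget $\lfloor(1-\epsilon)\Psi\rfloor$, every oracle identifies $[M]$ with probability tending to $0$. With budget $\lceil(1+\epsilon)\Psi\rceil$ and $\delta=1/\log K$, STAR does so with probability tending to $1$.*

Two regimes illustrate the formula.

1. **Two groups.** If the top arms have mean $\alpha$ and the others have mean $\beta$, then
$$\Psi=\frac{(K-M)\log M}{d(\beta,\alpha)}+\frac{M\log(K-M)}{d(\alpha,\beta)}.$$
For fixed $\alpha$ and $\beta$, Corollary 3 applies once $\log\bar M/\log\log K\to\infty$.

2. **Polynomial gaps.** Let $K=2M$, and let $\alpha_j-\frac12=\frac12-\beta_j$ be proportional to $j^{p/2}$. Up to constant factors, $\psi_i(1)$ is then proportional to $r(i)^{-p}\log(2r(i))$. This is the NSAR schedule with a logarithmic correction.

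In general, no power law is adequate. The next statement concerns the actual error of NSAR, not its upper bound.

**Corollary 4.** *There are environments satisfying the hypothesis of Corollary 3 on which NSAR, with any budget $T\le\frac19\Psi\log K$, succeeds with probability tending to $0$, uniformly in $p>0$.*

## IV. Matching the Oracle in Every Environment

When $\Psi(v)$ and $\mathcal H(v)$ are comparable, as for evenly spaced means, Theorem 2 does not determine the leading constant. The oracle can still be matched.

A *rule* is a randomized procedure that reads the rewards of one arm, stops after $\tau\ge0$ of them, and accepts or rejects the arm. Its *score* is
$$\max\Big\{\frac vT\sum_{i=1}^K\mathbb E_{\mu_i}\tau,\ \sum_{i\le M}\mathbb P_{\mu_i}(\text{reject}),\ \sum_{i>M}\mathbb P_{\mu_i}(\text{accept})\Big\}.\tag{1}$$
Given a center $c$ and a real cap $N>0$, a reward sequence *exits* at time $n\ge1$ if its average $\hat x_n$ satisfies $|\hat x_n-c|>2\sqrt{\Lambda/n}$. Let $\sigma$ be the smaller of $\lfloor N\rfloor$ and the first exit time. A rule is *$(c,N)$-confined* if $\tau\le\sigma$.

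> **STAR$^+$**
>
> **Input:** $T$, tolerance $v$, confidence $\delta$.
>
> 1. Play the rounds $u\ge v^{3/2}$ of STAR, if there are any, to obtain $S$.
> 2. Draw a panel $R$ with rate $q=v^{-1/4}$, and let $m=|R\cap S|$. Run Survey$(R,m,m)$, halting before the first phase that would cost more than $T/\Lambda^2$. Let $\rho=\rho_t$, where $t\ge0$ phases were completed.
> 3. Let $\tilde x_1\ge\tilde x_2\ge\cdots$ be the lower ends $L_i$, projected onto $[\kappa,1-\kappa]$. Put $c=\tilde x_m$ and $N=\min\{\Lambda T/v,\ \eta^2/\rho^2\}$.
> 4. Estimate the sums in (1) by using the means $\tilde x_s$, each with weight $1/q$, and treating the first $m$ as top arms. Choose a $(c,N)$-confined rule with the smallest estimated score.
> 5. Apply this rule independently to each arm's record, extending the record when needed. Output the accepted set, padded or trimmed to size $M$.
>
> If the budget ends or a Survey call is undefined, output $S$.

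**Theorem 5.** *For each $\epsilon\in(0,1/2)$ there is a constant $C(\epsilon)$, depending only on $\epsilon$ and $\kappa$, such that the following holds for every environment, every $T\ge1$, every $\delta\in(0,1/2)$ and every $v\ge(\Lambda/\delta)^{C(\epsilon)}$. If some oracle with budget $T$ satisfies*
$$\mathbb P(\operatorname{miss}(\mathbf J)\le v)\ge\delta,$$
*then STAR$^+$, allowed $(1+\epsilon)T$ pulls, satisfies*
$$\mathbb P\big(\operatorname{miss}(\mathbf J)\le(1+\epsilon)v\big)\ge1-\delta.$$

There is no assumption on the sizes or the pattern of the gaps, and $T$ may be smaller than $K$.

## V. Conclusion

At moderate confidence, the budget allocation can be learned at no first-order cost. This holds in every environment once polylogarithmically many misses are tolerated. It holds for exact identification under the hypothesis of Corollary 3, where the critical budget is $\Psi$.

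We do not determine the leading constant for exact identification outside that hypothesis, for instance for $M=1$. Our lower-order constants are large, and we report no simulations. A practical version of STAR is a natural next step.

## VI. Appendix

Let $\hat x_n$ be the average of $n$ Bernoulli$(x)$ rewards, and let $P_x(y)$ be the probability of a reward string $y$.

**Fact 1** (Chernoff–Hoeffding). *For $a>0$, $\mathbb P(\hat x_n<x,\ n\,d(\hat x_n,x)\ge a)\le e^{-a}$ and $\mathbb P(\hat x_n\le x-a)\le e^{-2na^2}$. The same bounds hold for the upper tail.*

**Fact 2** (Bernstein). *If $X$ is a sum of independent variables in $[0,b]$ and $0<\xi\le1$, then $|X-\mathbb EX|\le\xi\,\mathbb EX+2b\Lambda/\xi$, except with probability $2e^{-\Lambda}$.*

**Fact 3.** *Let $x,x'\in[\kappa,1-\kappa]$ and $\Delta=|x-x'|$.*

*(i) $2\Delta^2\le d(x,x')\le\Delta^2/\kappa$. The lower bound holds on all of $[0,1]$.*

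*(ii) For a string $y$ of length $n$ and average $\hat x_n$, we have $\log\frac{P_x(y)}{P_{x'}(y)}=n\,d(x,x')+n(\hat x_n-x)\zeta$, where $\zeta$ depends only on $x,x'$ and $|\zeta|\le2\Delta/\kappa$.*

*(iii) Moving $x$ and $x'$ toward each other by a total of at most $\xi\Delta$, where $\xi\le1/2$, divides $d(x,x')$ by at most $1+4\xi/\kappa$. Moving either one away from the other increases it.*

These follow from $d(x,x')=\int_x^{x'}\frac{t-x}{t(1-t)}\,dt$. For (iii), both partial derivatives are at most $2\Delta/\kappa$ in absolute value between $x$ and $x'$. The divergence thus falls by at most $2\xi\Delta^2/\kappa$, and it stays at least $\Delta^2/2$.

We call an event *negligible* if its probability is at most $2e^{-\Lambda}$. No run makes more than $2T$ pulls. Each proof therefore excludes fewer than $(4KT)^5$ negligible events, with total probability below $\delta/100$. An argument given for one side of the boundary applies symmetrically to the other.

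### Proof of Theorem 2(a)

**Lemma 6.** *Let $i$ be a bottom arm, let $v<j\le M$ be integers, and put $n=\lfloor(1-\epsilon)\log(j/v)/d(\mu_i,\alpha_j)\rfloor$. Every oracle satisfies*
$$\mathbb P\big(\operatorname{miss}(\mathbf J)<v,\ i\notin\mathbf J,\ \mathbf N_i\le n\big)\le2(v/j)^{\kappa^2\epsilon^2/4}.$$

*Proof.* Put $\ell=(1-\epsilon/2)\log(j/v)$. On strings of length $n$, let
$$Q(y)=P_{\mu_i}(y)\,\mathbb 1\{P_{\mu_i}(y)\le e^\ell P_{\alpha_j}(y)\},$$
and let $\omega$ be the total mass of $Q$. Since $n(\alpha_j-\mu_i)^2\le\frac12\log(j/v)$, Facts 1 and 3(ii) give the first inequality below. Log-concavity of $x\mapsto P_x(y)$ gives the second:
$$1-\omega\le(v/j)^{\kappa^2\epsilon^2/4},\qquad P_x\ge e^{-\ell}Q\quad\text{for all }x\in[\mu_i,\alpha_j].\tag{2}$$

We may thus mark arm $i$ with probability $\omega$, and independently mark each top arm of rank at most $j$ with probability $\omega e^{-\ell}$, so that the first $n$ rewards of every marked arm have law $Q/\omega$.

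Suppose that $i$ and $k$ top arms are marked. Condition on the marked set, the set of positions it occupies, and the first $n$ rewards at each of those positions. Condition also on the positions and rewards of the unmarked arms and on the oracle's randomness. The assignment of marked arms to their positions is still uniform.

List the marked positions in the order in which they receive pull $n+1$. Then list the remaining ones in $\mathbf J$, and then the rest, breaking ties by position. Each next entry is determined by the further rewards at the earlier entries. Hence the marked arms appear in uniformly random order.

On the event in the lemma, every arm listed after $i$ is a missed top arm. So $i$ is among the last $v$ entries, which has conditional probability at most $v/(k+1)$. Since $k$ is binomial, $\mathbb E[1/(k+1)]\le e^\ell/(j\omega)$. The event therefore has probability at most $1-\omega+ve^\ell/j$, and $ve^\ell/j=(v/j)^{\epsilon/2}$. $\square$

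Put $\ell_1=4(\kappa\epsilon)^{-2}\log\frac2{\epsilon\delta}$. Let $I$ be the set of arms with $\psi_i(v)>0$ whose maximizing index $j$ satisfies $\log(j/v)\ge\ell_1$. By Fact 3(i), the other arms contribute at most $\ell_1\mathcal H(v)$ to $\Psi(v)$.

Let $X$ be the sum of $\psi_i(v)$ over the correctly classified $i\in I$ with $\mathbf N_i\le(1-\epsilon)\psi_i(v)$. Lemma 6 gives $\mathbb E[X\,\mathbb 1\{\operatorname{miss}(\mathbf J)<v\}]\le\epsilon\delta\Psi(v)$. Hence some outcome has both $\operatorname{miss}(\mathbf J)<v$ and $X\le\epsilon\Psi(v)$.

In that outcome, fewer than $v$ arms on each side are misclassified. Since $v\log(j/v)\le j-v$, every bottom arm satisfies
$$v\,\psi_i(v)\le\max_{j\ge v}\frac{j-v}{2(\alpha_j-\beta_v)^2}\le\frac{\mathcal H(v)}2.$$
So the misclassified arms contribute at most $\mathcal H(v)$ to $\Psi(v)$, and
$$T\ge\sum_i\mathbf N_i\ge(1-\epsilon)\big[(1-\epsilon)\Psi(v)-(\ell_1+1)\mathcal H(v)\big].$$
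Replacing $\epsilon$ by $\epsilon/2$ completes the proof. $\square$

### Proof of Theorem 2(b)

Outside negligible events, all Survey intervals contain the true means. Let $A\ge B$ be the $m_1$-th and $m_2$-th largest means in $R$. Put $D(x)=\max\{x-B,A-x\}$, which is at least $(A-B)/2$.

**Lemma 7.** *After $t\ge0$ phases of Survey, let $W(x)=\max\{\rho_t,\eta D(x)\}$. If no arm is active, take $W(x)=\eta D(x)$ instead.*

*(i) If $x$ is the $s$-th largest mean in $R$, then the $s$-th largest lower end lies in $[x-W(x),x]$, and the $s$-th largest upper end lies in $[x,x+W(x)]$.*

*(ii) Every active arm has $D(\mu_i)\le2\rho_t/\eta$. Consequently, Survey pulls arm $i$ at most $C\Lambda^5/D(\mu_i)^2$ times.*

*Proof.* We always have $a\le A$ and $b\ge B$, so a deactivated arm has width at most $\eta D(\mu_i)$. Thus every width is at most $W(\mu_i)$. The maps $x\mapsto x\pm W(x)$ are increasing, which gives (i).

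Since $D(A)=D(B)=A-B\le2D(\mu_i)$, part (i) shows that an arm remaining active after phase $t\ge1$ satisfies
$$\rho_t/\eta>\max\{L_i-b,a-U_i\}\ge(1-2\eta)D(\mu_i)-2\rho_t .$$
This gives the first claim of (ii), which is trivial for $t=0$. The second follows by summing a geometric series. $\square$

**Lemma 8.** *Let $u_0\le v\le\bar M$ be real, and put $H=\mathcal H(v/100)$. With probability at least $1-\delta/2$, the following hold.*

*(i) Every completed round $u$ ends with $\operatorname{miss}(S)\le u/2$.*

*(ii) During the rounds $u\ge v$, the surveys use at most $CH$ pulls, and the record lengths $T_i$ satisfy*
$$\sum_i(T_i-\psi_i(v))_+\le\epsilon\Psi(v)+C\epsilon^{-2}\lambda H .$$

*Proof.* **The panel.** By induction, round $u$ starts with $\operatorname{miss}(S)\le u$. Note that $q\le\Lambda^4/u\le1$. Let $m^*=|R\cap[M]|$. Then
$$m-m^*=|R\cap(S\setminus[M])|-|R\cap([M]\setminus S)|.$$
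The two counts have the same expectation, which is at most $20w$. Fact 2 with $\xi=1/80$ gives $|m-m^*|\le w$. Fact 2 also gives
$$\big||R\cap I|-q|I|\big|\le q|I|/2+4\Lambda\quad\text{for every interval }I\subseteq[K].\tag{3}$$
Since $u\le\bar M$, each side has more than $3w$ panel arms, so the Survey call is defined.

Let $A_l$ and $B_l$ be the true panel means at the positions defining $a_l$ and $b_l$. Then $A_l$ is the mean of the $l'$-th lowest top arm of the panel, for some $l'\in[l+w,l+3w]$. By (3), the rank $j_l$ of that arm satisfies
$$\frac{l+w}{2q}\le j_l\le\frac{2(l+4w)}q .$$
In particular,
$$j_l\ge u/40,\qquad j_1<u,\qquad\log(l\Lambda^3)\le\log(j_l/u)+8\lambda.\tag{4}$$
When the survey ends, Lemma 7 gives
$$0\le A_l-a_l\le\eta(A_l-B_1).\tag{5}$$

**Errors.** Let $i$ be a top arm of rank $j$, and put $l=\lfloor qj/2\rfloor-4w$. At most $9w/q$ ranks have $l<1$. If $l\ge1$, then by (3) the panel has at least $l+3w$ top arms of rank at most $j$. Hence $a_l$ exists and $a_l\le A_l\le\mu_i$.

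Rejection of $i$ then requires $\hat x_n<\mu_i$ and $n\,d(\hat x_n,\mu_i)\ge\log(l\Lambda^3)$ at one of the at most $\Lambda^2$ check times up to $2T$. This event depends only on the record of $i$. By Fact 1, it has probability at most $1/(l\Lambda)$.

At most $3/q$ ranks share each value of $l$. The expected number of these events is thus at most $3(1+\log K)/(q\Lambda)\le1/q$, and by Fact 2 at most $w/q$ of them occur.

So at most $10w/q=u/2$ top arms are rejected, and likewise at most $u/2$ bottom arms are accepted. Padding does not increase the first count, and trimming does not increase the second. This proves (i).

**Surveys.** Let $k=\lceil v/100\rceil$ and $g_i=|\mu_i-o_{i,k}|$, so that $H=\sum_{r(i)\ge k}g_i^{-2}$. In a round $u\ge v$, (4) gives $j_l\ge2k$. Arms of rank at least $k$ therefore have $D(\mu_i)\ge g_i$. The remaining arms, fewer than $2k$, have $D(\mu_i)\ge(\alpha_{2k}-\beta_k)/2$. Moreover, $k(\alpha_{2k}-\beta_k)^{-2}\le H$.

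By Lemma 7, including arm $i$ in a panel costs at most a deterministic amount $c_i$, with $\sum_ic_i\le C\Lambda^5H$. The panel rates sum to at most $2\Lambda^4/u_0$. The sum of the $c_i$ over all panels thus has expectation at most $C\delta H$. By Markov's inequality, it is at most $CH$, except with probability $\delta/10$.

**Arms of rank at least $u$.** Such a bottom arm has $\mu_i\le B_1$. By (4) and Fact 3(i),
$$\frac{\log(l\Lambda^3)}{d(\mu_i,A_l)}\le\psi_i(v)+\frac{4\lambda}{g_i^2}\quad\text{for all }l.$$
Put $\xi=\kappa\epsilon/4$, and note that $\psi_i(v)\le\Lambda/g_i^2$. By (5) and Fact 3(iii), there is a deterministic check time $n_i^*$ with
$$\frac{\lambda}{(\xi g_i)^2}\le n_i^*\le(1+\epsilon)\psi_i(v)+\frac{C\lambda}{(\epsilon g_i)^2}$$
such that the rejection condition holds at every check time $n\ge n_i^*$ with $|\hat x_n-\mu_i|\le\xi g_i$.

Let $t_i$ be the first such check time. It is the same in all rounds, because the record is reused. Since $n_{s+1}\le2n_s$,
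$$\mathbb E(t_i-n_i^*)\le\sum_{n_s\ge n_i^*}2(n_{s+1}-n_s)e^{-2n_s\xi^2g_i^2}\le2\int_{n_i^*}^\infty e^{-y\xi^2g_i^2}dy\le\frac{2\delta}{(\xi g_i)^2}.$$
Except with probability $\delta/10$, we therefore have
$$\sum_{r(i)\ge v}(t_i-\psi_i(v))_+\le\epsilon\Psi(v)+C\epsilon^{-2}\lambda H.$$

**Arms of rank below $u$.** If $\hat x_n\le(A_1+B_1)/2$, then (5) gives $a_l-\hat x_n\ge(A_l-B_1)/4$. The rejection condition then holds once
$$n\ge8\max_l\frac{\log(l\Lambda^3)}{(A_l-B_1)^2}.$$
Otherwise, the symmetric bound yields the acceptance condition.

For $j=j_l$, (4) gives $\log(l\Lambda^3)\le C\lambda\sqrt{j/u}$. Also,
$$(A_l-B_1)^{-2}\le\frac2j\sum_{j/2\le j'\le j}(\alpha_{j'}-\beta_k)^{-2}.$$
In round $u$, the fewer than $2u$ arms of rank below $u$ thus read at most
$$C\lambda\sum_{i:\,r(i)\ge u/80}\sqrt{u/r(i)}\;g_i^{-2}$$
rewards in total. Summing over the geometric sequence of rounds $u\ge v$ gives $C\lambda H$. This proves (ii). $\square$

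**The final stage.** At its start, $\operatorname{miss}(S)<u_0$, so fewer than $2u_0$ arms are misplaced by $S$. We claim that $U_i\ge\mu_i$ for all top arms and $L_i\le\mu_i$ for all bottom arms, throughout the stage. These ends use the radius $e'$ for correctly placed arms and $e$ for misplaced arms. Each block is fresh when it is begun, and there are at most $\Lambda$ block lengths. So the claim fails with probability at most
$$\Lambda\Big(\sum_{k\ge1}(ku_0)^{-2}+2u_0\cdot u_0^{-2}\Big)\le\delta/10.$$
Given the claim, the stopping test can output only $[M]$.

Let $\theta=(\mu_M+\mu_{M+1})/2$. At a step that does not stop, the interval of $i'$ or $i''$ contains $\theta$. Indeed, if both intervals lay above $\theta$, then $M+1$ arms would have $L_i>\theta$. If both lay below, then $K-M+1$ arms would have $U_i<\theta$. Both cases contradict the claim. The two mixed cases either trigger the stopping test or contradict the definition of $S'$.

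Suppose that $t$ steps are made. Let $\bar n_i$ be the largest block length after which the interval of arm $i$ contains $\theta$, or $1$ if there is none. Then $t\le4\sum_i\bar n_i$. Put $\Delta_i=|\mu_i-o_{i,1}|\le2|\mu_i-\theta|$. If $\bar n_i>16\Delta_i^{-2}\log u_0$, then one of two things happened.

- The block average was at distance at least $\Delta_i/4$ from $\mu_i$. By Fact 1, the total length of all such blocks, over all arms, has expectation at most $CH_1/u_0$. It is therefore at most $CH_1$, except with probability $\delta/10$.
- The arm is misplaced and $e'\ge\Delta_i/4$. Its block counter satisfies $k\bar n_i\le2t$, so
$$\bar n_i\le16\Delta_i^{-2}\log(2tu_0\Delta_i^2)\le16\Delta_i^{-2}\log(2u_0^3)+16t/u_0^2 .$$

Summing gives $t\le C\lambda H_1+128t/u_0$, and hence $t\le C\lambda H_1$.

All these bounds apply to the pulls made before the budget ends. If their sum is below $T$, the corresponding stages are completed. For $v\ge u_0$, Lemma 8 and $\mathcal H(v/100)\le\mathcal H(v/u_0)$ show that all rounds $u\ge v$ are completed. Every later output then misses fewer than $v$ arms.

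For $v<u_0$, we have $\mathcal H(v/u_0)=H_1$. If there are any rounds, apply Lemma 8 with $u_0$ in place of $v$, and use $\Psi(u_0)\le\Psi(v)$. The rounds and the final stage are then completed, and the output is $[M]$. $\square$

### Proof of Corollaries 3 and 4

We have $K\le H_1$ and $\Psi\le H_1\log K$, so $\lambda=O(\log\log H_1)$ in Corollary 3. Apply Theorem 2 with $v=1$ and $\epsilon/2$, taking an arbitrarily small fixed $\delta$ in part (a).

For Corollary 4, let $M$ be even and $K=M^2$. Take $M$ means equal to $\frac12+\frac1K$, another $M$ equal to $\frac12$, and the rest equal to $\frac14$. Each arm of mean $\frac12$ has the same value $\psi_i(1)=\psi\sim\frac12K^2\log M$. Moreover, $\Psi\sim2M\psi$ and $H_1\sim2MK^2$, so Corollary 3 applies.

NSAR gives $\lceil(T-K)/(C_ps^p)\rceil$ pulls to the arm that it deactivates when $s$ arms remain. Uniformly in $p$,
$$C_p(M/2)^p\ge\sum_{r=2}^K\Big(\frac M{2r}\Big)^p\ge(1-o(1))\frac M2\log M .$$
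Here we use the terms $r\le M/2$ if $p\ge1$, and the terms $r\ge M/2$ otherwise.

If $T\le\frac19\Psi\log K$ and $K$ is large, at least $M/2$ arms of mean $\frac12$ therefore receive at most $0.9\psi$ pulls. Summing Lemma 6 over the $M$ arms of mean $\frac12$, with $v=1$, $j=M$ and $\epsilon=0.1$, bounds the success probability by $4M^{-\kappa^2/400}$. $\square$

### Proof of Theorem 5

We may assume $v\le\bar M$, since otherwise every output succeeds. Taking $C(\epsilon)$ large ensures $v\ge\Lambda^{60}$. It also makes $\Lambda\ge10\log v$ as large as we wish. We analyze the run with $2T$ available pulls and show that it uses at most $(1+\epsilon)T$.

**Step 1: nearby means behave alike.** Fix $c\in[0,1]$ and $N\le\Lambda T/v$, and stop reward sequences at $\sigma$. A stopped path is *typical for $x$* if $|\hat x_n-x|\le\sqrt{\Lambda/n}$ for all $1\le n\le\sigma$. Under mean $x$, it is atypical with probability at most $e^{-\Lambda}$.

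On a typical path, an upward exit implies $x>c+\sqrt{\Lambda/N}$, and symmetrically for a downward exit. If the path does not exit at time $n\le\sigma$, then $|x-c|\le3\sqrt{\Lambda/n}$. Hence
$$\sigma h(x)^2\le10\Lambda,\qquad\text{where }h(x)=\max\{|x-c|,N^{-1/2}\}.$$

Call $x,x'\in[\kappa,1-\kappa]$ *close* if $|x-x'|\le2\eta h(x)$. This implies $|x-x'|\le3\eta h(x')$. For close means, Fact 3 gives
$$P_{x'}(y)\ge(1-C/\Lambda)P_x(y)\quad\text{for every }y\text{ typical for }x,\tag{6}$$
and the same holds with $x$ and $x'$ exchanged. Thus, if $f(x)$ is the expectation under $x$ of a $[0,\Lambda]$-valued function of the stopped path, then
$$f(x)\le(1+C/\Lambda)f(x')+1/K,\quad\text{and conversely}.\tag{7}$$
For a confined rule, each summand in (1) has this form.

Use a uniform grid where $|x-c|\le N^{-1/2}$ and a geometric grid elsewhere. This splits $[K]$ into at most $C\Lambda^3$ intervals, called *cells*. Each cell lies on one side of the boundary and has pairwise close means.

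**Step 2: the oracle yields a rule.** We show that some rule $\pi_0$ has score at most $(1+C/\Lambda)v$. In this step only, take $c=(\mu_M+\mu_{M+1})/2$ and $N=\Lambda T/v$.

Run the oracle, and charge arm $i$ for $\tau_i=\min\{\mathbf N_i,\sigma_i\}$ pulls. If $\mathbf N_i\le\sigma_i$, keep the oracle's decision on it. Otherwise, accept it exactly when its path exited upward. At most $T/N=v/\Lambda$ arms are pulled more than $N$ times. So if the oracle succeeds and all paths are typical, each type of error occurs at most $(1+1/\Lambda)v$ times.

Fix weights $\gamma_0,\gamma_1,\gamma_2\ge0$ with sum $1$. Give each arm the loss
$$F=\gamma_0\frac{v\tau}T+\gamma_1\mathbb 1\{\text{top, rejected}\}+\gamma_2\mathbb 1\{\text{bottom, accepted}\}\in[0,\Lambda].$$
On the event just described, the total loss is at most $(1+1/\Lambda)v$.

For each cell $G$, fix one of its means. Let $Q_G$ be the law of the stopped path under that mean, conditioned on being typical. By (6), we may independently declare each arm *standard* with probability $1-C/\Lambda$, so that a standard arm of $G$ has path law $Q_G$. By Fact 2, the number $s_G$ of standard arms in $G$ satisfies
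$$s_G\ge(1-C/\Lambda)|G|-2\Lambda^2.\tag{8}$$
Fix the identities, positions and rewards of the nonstandard arms so that (8) holds and, conditionally, the standard arms have total loss at most $(1+1/\Lambda)v$ with probability at least $\delta/2$.

Rewards after $\sigma$ can be generated as follows. For each cell, order its standard arms at random and draw a reward sequence for each. Hand out these sequences, in order, to the positions of that cell as they are pulled past $\sigma$. This gives the correct law, because identities within a cell are independent of the stopped paths.

Let $s=\sum_Gs_G$. Consider a modified experiment in which each of the $s$ standard positions independently belongs to cell $G$ with probability $s_G/s$. If a list of sequences runs out, use zeros. The most likely vector of cell counts is $(s_G)$, so it has probability at least $(K+1)^{-C\Lambda^3}$. Given this vector, the two experiments agree.

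In the modified experiment, let $V(y)$ be the largest conditional expectation of $e^{-\eta F}$ that a confined rule can obtain for one position after reading the prefix $y$. Form the product of these values over the $s$ positions. When a position is pulled past $\sigma$, or the oracle ends, its decision is final. At that time, reveal its cell and replace its factor by the realized $e^{-\eta F}$.

Given the past, the undecided positions are independent, and the law of each depends only on its own prefix. Every action is one of the options in the definition of $V$. The product is therefore a supermartingale. Since $e^{-\eta F}\le1-(1-1/\Lambda)\eta F$,
$$\mathbb E\,e^{-\eta\sum F}\le V(\emptyset)^s\le\exp\Big(-(1-1/\Lambda)\,\eta\min_\pi\sum_Gs_G\,\mathbb E^\pi_{Q_G}F\Big).$$
The left side is at least $\frac\delta2(K+1)^{-C\Lambda^3}e^{-\eta(1+1/\Lambda)v}$. Hence the minimum is at most $(1+C/\Lambda)v+C\Lambda^6$.

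By (7) and (8), some confined rule thus satisfies $\sum_i\mathbb E_{\mu_i}F\le(1+C/\Lambda)v$. This holds for every choice of the weights. The triples of sums in (1) attained by confined rules form a polytope, so the minimax theorem gives $\pi_0$.

**Step 3: a good rule needs the pulls of the initial rounds.** Put $u=v^{3/2}$ and $\psi_i=\psi_i(u)$. Let $\epsilon'\le1/10$ be a small constant multiple of $\epsilon$. If $u>\bar M$, there are no initial rounds and all $\psi_i$ vanish. Otherwise, we claim that every rule with score at most $2v$ gives
$$\sum_i\mathbb E_{\mu_i}(\psi_i-\tau)_+\le7\epsilon'T,\qquad\mathcal H(u/100)\le\frac{CT}{\log v}.\tag{9}$$

Let $k=\lceil u/100\rceil\ge v^{1.4}$, and define
$$\phi_i=\max_{j\ge k}\frac{\log(j/v)}{d(\mu_i,o_{i,j})}.$$
Let $p_i$ be the rule's error probability on arm $i$. For a bottom arm, apply (2) with $\epsilon'$ and the maximizing $j$. The top arms of rank at most $j$ have average rejection probability at most $2v/j$. Hence
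$$\mathbb P_{\mu_i}\big(\tau\le(1-\epsilon')\phi_i\big)\le p_i+3(v/j)^{\kappa^2\epsilon'^2/4}\le p_i+\epsilon'.\tag{10}$$

On each side, $\phi_i$ is nonincreasing in the rank and $\sum_ip_i\le2v$. Also, $\sum_i\mathbb E_{\mu_i}\tau\le2T$. Applying (10) to the first $k$ ranks therefore shows that $\phi_i\le4T/k$ whenever $r(i)\ge k$.

With $\Phi=\sum_{r(i)\ge k}\phi_i$, (10) now yields
$$\sum_{r(i)\ge k}\mathbb E_{\mu_i}(\phi_i-\tau)_+\le2\epsilon'\Phi+16Tv/k\le2\epsilon'\Phi+\epsilon'T .$$
The left side is at least $\Phi-2T$, so $\Phi\le3T$. Finally, $\phi_i\ge\psi_i$ and $\phi_i\ge\kappa\log(k/v)(\mu_i-o_{i,k})^{-2}$. This proves (9), and also $\psi_i\le4T/k$.

Apply (9) to $\pi_0$. It gives $\Psi(u)\le(1+C\epsilon')T$. Since $\log v\ge C(\epsilon)\lambda$, it also gives $\epsilon'^{-2}\lambda\mathcal H(u/100)\le\epsilon'T$. By Lemma 8, except with probability $\delta/2$, the initial rounds finish with $\operatorname{miss}(S)\le u$, and
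$$(\text{their survey pulls})+\sum_i(T_i-\psi_i)_+\le C\epsilon'T.\tag{11}$$

**Step 4: some good rule is confined.** From now on, $R,q,m,\rho,c,N$ are those of STAR$^+$. Its last survey has at most $\Lambda$ phases, so it costs at most $T/\Lambda$. Inequality (3) holds for this panel. With $m^*=|R\cap[M]|$, Fact 2 with $\xi=v^{-5/8}$ gives
$$|m-m^*|/q\le6\Lambda v^{7/8}.\tag{12}$$
In particular, $m\ge1$. Let $x_s$ be the $s$-th largest panel mean, and put $\theta=x_m$. By Lemma 7,
$$|\tilde x_s-x_s|\le\max\{\rho,\eta|x_s-\theta|\},\qquad|c-\theta|\le\rho\le\eta N^{-1/2}.\tag{13}$$

Put $z=5\sqrt{\Lambda/N}$ and $Z=\{i:|\mu_i-c|\le z\}$. Define a confined rule $\pi_1$ that follows $\pi_0$ unless $\pi_0$ would continue past $\sigma$. In that case, it accepts after an upward exit and rejects after a downward exit. If there was no exit, it makes the decision that is correct for the majority of $Z$. This does not increase the number of pulls. We bound the expected number of added errors, to which atypical paths contribute at most $1$.

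By (13), a typical exit can be wrong only for a bottom arm with mean above $\theta$ or a top arm with mean below $\theta$. Each of these sets is an interval containing at most $|m-m^*|$ panel arms. By (3) and (12), its size is at most $C\Lambda v^{7/8}\le Cv/\Lambda$.

It remains to consider arms stopped without an exit. If $N=\Lambda T/v$, their expected number is at most $2T/N=2v/\Lambda$. Suppose instead that $N=\eta^2/\rho^2<\Lambda T/v$. An arm whose typical path does not exit lies in $Z$, so only the minority of $Z$ matters.

The next Survey phase would have cost more than $T/\Lambda^2$. Hence more than $T/(16\Lambda^7N)\ge8\Lambda$ arms were active. By Lemma 7 and (13), they all lie in $Z$. Inequality (3) then gives
$$|Z|\ge\frac{v^{1/4}T}{48\Lambda^7N}.$$
Let $n_0=\eta^2/z^2=N/(25\Lambda^5)$. Under $\pi_0$, the average of $\mathbb P_{\mu_i}(\tau>n_0)$ over $Z$ is at most $2T/(n_0|Z|)\le C/\Lambda$.

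By Fact 3(i) and Pinsker's inequality, the first $\lfloor n_0\rfloor$ rewards of any two arms of $Z$ are within total variation $C\eta$. This has two consequences. First, every arm of $Z$ has $\mathbb P_{\mu_i}(\tau>n_0)\le C/\Lambda$. Second, for a top arm and a bottom arm of $Z$, the two error probabilities of $\pi_0$ sum to at least $1/2$.

Pairing each minority arm with a distinct majority arm shows that the minority has at most $8v$ arms. The added errors are thus at most $Cv/\Lambda$. In both cases, $\pi_1$ has score at most $(1+C/\Lambda)v$.

**Step 5: the estimated scores are accurate.** Consider any $(c,N)$-confined rule and any of the three sums in (1). We pass from its estimate to its true value by three changes.

- Replace each $\tilde x_s$ by $x_s$. These are close by (13). By (7), this costs a factor $1+C/\Lambda$ and an additive $1/q$.
- Replace $m$ by $m^*$. By (12), this costs an additive $6\Lambda v^{7/8}$.
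- Replace the weighted panel by all the arms. Fact 2, applied to all intervals of $[K]$, gives $\big||R\cap G|/q-|G|\big|\le|G|/\Lambda+2\Lambda^2/q$ for every cell $G$. By (7), this costs a factor $1+C/\Lambda$ and an additive $C\Lambda^6/q$.

Each comparison holds in both directions, and the additive terms total at most $Cv/\Lambda$. Comparing with $\pi_1$, the chosen rule has true score at most $(1+C/\Lambda)v$.

**Step 6: execution.** Condition on the last panel and on a table of rewards for its survey. Both are independent of the records. The chosen rule is then a function of $m$ alone, so there are at most $K$ candidates. We apply Fact 2 with $\xi=1/\Lambda$ to each candidate whose score is at most $(1+C/\Lambda)v$. Let $\tau_i$ be its stopping time on the record of arm $i$.

Each type of error is a sum of independent indicators, so it is at most $(1+C/\Lambda)v$. The same bound holds for $\operatorname{miss}(\mathbf J)$ after padding or trimming.

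The variables $\max\{\psi_i,\tau_i\}$ are independent and lie in $[0,\Lambda T/v]$. By (9), their sum has expectation at most $(1+C\epsilon')T$. By Fact 2, the sum itself is at most $(1+C\epsilon')T$.

The final record of arm $i$ has length
$$\max\{T_i,\tau_i\}\le\max\{\psi_i,\tau_i\}+(T_i-\psi_i)_+ .$$
With (11) and the cost of the last survey, the run uses at most $(1+C\epsilon')T$ pulls. Choose $\epsilon'$ so that $C\epsilon'\le\epsilon$, and then choose $C(\epsilon)$ large enough. The excluded events have total probability below $\delta$. $\square$
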